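\documentclass{article}
\usepackage{geometry,amsmath,amssymb,amsthm,mathrsfs}
\newcommand{\jj}{\mathbf{j}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\dist}{\operatorname{dist}}

\begin{document}

\title{Parameter Estimation of Switched Hammerstein Systems:\\ How Rarely May a Hidden Subsystem Operate?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract}~~We determine how often the subsystems of a switched Hammerstein system must operate if they are to be identified without observing the switching. The systems considered have polynomial nonlinearities, are stable under arbitrary switching, and satisfy a generic reachability condition. The switching and the noise are exogenous, and the number of subsystems is unknown. Suppose that by time $n$ each subsystem has operated at least on the order of $\sum_{k<n}w_k$ times and that the excitation energy is $O(\sum_{k<n}e_k)$, where $\{w_k\}$ and $\{e_k\}$ are known and nonincreasing. For bounded inputs and noise with bounded conditional second moments, a procedure that is strongly consistent for all such systems exists if and only if $\sum e_kw_k^2=\infty$. For unbounded inputs and sub-Gaussian noise, the criterion is $\sum e_kw_k/(1+\log(1/w_k))=\infty$. At bounded average power, the required number of visits thus falls from about $\sqrt{n/\log n}$ to about $\log n/\log\log n$. At the same power and with unbounded inputs, it is $n^{2/(\beta+3)+o(1)}$ for noise with $\beta\ge2$ bounded conditional moments, while infinitely many visits suffice if the noise is bounded and the number of subsystems is known.

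\section{Introduction}

A switched system may spend nearly all its time in a few subsystems and visit the others, such as faults, only rarely. Zhang and Chen \cite{ZC} study least squares estimation for switched Hammerstein systems whose switching is observed. Their only requirement on the switching is that each subsystem operate infinitely often. They close by asking about unavailable switching, unbounded noise, and control costs. These three questions are linked. When the switching is hidden, the samples of a rare subsystem are buried in the noise of the frequent ones, and it takes excitation energy to bring them out.

Hidden switching has mostly been studied for linear subsystems. Vidal \cite{Vidal} proves convergence of a recursive algebraic method in the absence of noise, and Mu et al.\ \cite{Mu} give excitation conditions for uniqueness of the parameters. Bako \cite{Bako} derives deterministic error bounds in terms of the noise and the richness of the data. Hojjatinia, Lagoa and Dabbene \cite{HLD} correct the algebraic method for noise whose law is known up to a few parameters. Their statistics are averages over the whole record, to which a subsystem of zero frequency contributes nothing in the limit. Liu, Liu and Guo \cite{LLG} prove strong consistency for two opposite subsystems chosen with constant probabilities under Gaussian noise. Prediction error bounds are given in \cite{MLCG} and, for nonlinear subsystems with observed switching, in \cite{WT}. To our knowledge, no condition on the number of visits has been shown to be both necessary and sufficient for consistent estimation from noisy data.

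We give such conditions for stable systems with polynomial nonlinearities, under a generic reachability condition and with switching that does not react to the input. There are three cases.

i) The input amplitude is limited. Theorem 1 gives an exact series test, which is the same for all our noise classes.

ii) Only the excitation cost is limited. Theorem 2 gives an exact series test for light-tailed noise. For noise with finitely many moments, Theorem 3 gives the critical exponent when the visits and the cost grow as powers of time.

iii) The noise is bounded and the number of subsystems is known. Theorem 4 shows that, with a Gaussian white input, the switching condition of \cite{ZC} is still sufficient.

The table shows what this means at bounded average input power. It lists guaranteed orders of the number of visits by time $n$, with $\delta>0$ arbitrarily small. ``Insufficient'' means that every procedure, however its input is designed, fails on some system of the class.

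\begin{center}
\begin{tabular}{llll}
\hline
Input & Noise & Sufficient & Insufficient\\
\hline
bounded & any class below & $\sqrt{n/\log n}$ & $\sqrt{n/(\log n)^{1+\delta}}$\\
unbounded & $\beta\ge2$ moments & $n^{2/(\beta+3)+\delta}$ & $n^{2/(\beta+3)-\delta}$\\
unbounded & sub-Gaussian & $\log n/\log\log n$ & $\log n/(\log\log n)^{1+\delta}$\\
unbounded & bounded & any prescribed divergent profile & \\
\hline
\end{tabular}
\end{center}

Several ideas are borrowed. The count $\sqrt n$ and the amplitude $\sqrt{\log n}$ are the scales of sparse mixture detection \cite{Ingster,DJ,CW}, where a known null law is tested on independent samples, and our Hellinger estimates are of the kind used there. Spending a small budget on rare large pulses is the principle behind capacity per unit cost \cite{Verdu}, and occasional probing is used in adaptive control in \cite{LW}. Our first algorithm rests on Prony's idea of annihilating exponentials; conditional transforms are used to identify mixtures of regressions in \cite{KL}. Our second algorithm is a Hough-type vote \cite{DH}. The contribution here is the criteria, together with estimators that attain them although the frequent subsystems, their number, their order of appearance and the noise law are all unknown.

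Section 2 states the problem and Section 3 describes the inputs and the estimators. The theorems are proved in Section 4 and illustrated in Section 5. Section 6 lists what remains open, and the Appendix proves four technical lemmas.

\section{Problem Formulation}

We use the regression model of \cite{ZC} with monomial basis functions:
\begin{align}
y_{k+1}+\sum_{i=1}^p a_i^{(\lambda_k)}y_{k+1-i}=\sum_{i=1}^q b_i^{(\lambda_k)}\sum_{l=1}^r c_l^{(\lambda_k)}u_{k+1-i}^l+\xi_{k+1},\qquad k\ge0, \label{sys}
\end{align}
with zero initial conditions. The orders $p\ge0$ and $q,r\ge1$ are known; $r=1$ gives switched ARX systems. The switching sequence $\lambda_k\in\{1,\dots,J\}$ is deterministic, and neither it nor $J$ is known. With $d=p+qr$ and
\[
\varphi_k=[y_k~\cdots~y_{k+1-p}~~u_k~\cdots~u_k^r~\cdots~u_{k+1-q}~\cdots~u_{k+1-q}^r]^\tau\in\mathbb R^d,
\]
where $\tau$ denotes transposition, \eqref{sys} reads $y_{k+1}=\theta^{(\lambda_k)\tau}\varphi_k+\xi_{k+1}$. The vectors $\theta^{(j)}$ are distinct, and we wish to estimate $\Theta=\{\theta^{(1)},\dots,\theta^{(J)}\}$.

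Fix nonincreasing sequences $w_k,e_k\in(0,1]$ with $\sum w_k=\infty$, and put $E_n=1+\sum_{k\le n}e_k$. Let $N_j(n)=\#\{k<n:\lambda_k=j\}$. The switching condition of \cite{ZC} and its quantitative form are as follows.

(H0)~$N_j(n)\to\infty$ for each $j$.

(H0$_w$)~$\liminf_n N_j(n)/\sum_{k<n}w_k>0$ for each $j$.

The noise satisfies one of the next two conditions, for all $k$ and an unknown constant $s$.

(H1$_\beta$)~$E[\,|\xi_{k+1}|^\beta\mid\xi_1,\dots,\xi_k]\le s^\beta$. Here $\beta\ge2$.

(H1$'_\alpha$)~$E[\exp(|\xi_{k+1}/s|^\alpha)\mid\xi_1,\dots,\xi_k]\le2$. Here $0<\alpha\le\infty$, and $\alpha=\infty$ means $|\xi_{k+1}|\le s$.

Each implies (H1$_2$), and $\alpha=2$ is the sub-Gaussian case. The noise may be biased, colored and nonstationary.

Fix a known integer $h\ge p+q$ and let $\jj_k=(\lambda_{k-h+1},\dots,\lambda_k)$. This word plays the part of the intrinsic switch of \cite{ZC}. For $\jj\in\{1,\dots,J\}^h$ and $v\in\mathbb R^h$, let $\Phi_\jj(v)$ be the value of $\varphi_k$ when $\jj_k=\jj$, $(u_{k-h+1},\dots,u_k)=v$, and the noise and all earlier inputs vanish. Its components are polynomials of degree at most $r$ without constant term.

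(H2)~For some $C>0$ and $\rho\in(0,1)$, every product of $n$ companion matrices of the autoregressive parts of the subsystems has norm at most $C\rho^n$.

(H3)~For each word $\jj$, the $d$ components of $\Phi_\jj$ are linearly independent.

(H4)~A nominal control $u_k^{(c)}$ is given. It is a measurable function of $y_0,\dots,y_k,u_0,\dots,u_{k-1}$ and is bounded by a constant. It may be zero.

{\bf Remark 1}~~{\it Condition (H3) says that the input reaches every direction of the regressor. It holds for
\begin{align}
y_{k+1}=u_{k+1-q}+\vartheta_{\lambda_k}u_k+\xi_{k+1},\qquad|\vartheta_j|\le\tfrac12, \label{test}
\end{align}
because the oldest input in $y_{k-i}$ is $u_{k-i-q}$. Since (H3) is the nonvanishing of minors that are polynomial in the coefficients of \eqref{sys}, it holds for almost all coefficients. It cannot be omitted: for bounded $\xi$, the output of $y_{k+1}=y_k/2+\xi_{k+1}$ is itself a bounded noise.}

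A \textit{plant} consists of $\Theta$, the switching sequence, the noise law and the nominal control law. Given a noise condition, $\mathscr C_w$ is the class of all plants, with any $J\ge1$, satisfying that condition, (H0$_w$) and (H2)--(H4).

A \textit{strategy} chooses $u_k$ from the past data, $u^{(c)}_k$, and random numbers of its own, which are independent of the noise. At time $n$ it reports a finite set $\Theta_n\subset\mathbb R^d$. It is \textit{strongly consistent} for a plant if a.s.\ $\Theta_n$ has exactly $J$ elements for all large $n$ and converges to $\Theta$ in the Hausdorff distance. Fix $\kappa\ge2$. The strategy is \textit{admissible} if, for each plant of $\mathscr C_w$,
\begin{align}
\sum_{k\le n}\left(|u_k-u_k^{(c)}|^2+|u_k-u_k^{(c)}|^\kappa\right)=O(E_n)\quad a.s. \label{budget}
\end{align}
It is \textit{amplitude-limited} if $|u_k|\le\max(|u^{(c)}_k|,U)$ for a constant $U$ depending only on the strategy. We call $\mathscr C_w$ \textit{identifiable} if some admissible strategy is strongly consistent for every plant in it.

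{\bf Remark 2}~~{\it For $\kappa=2$, \eqref{budget} limits the excitation energy; $e_k\equiv1$ means bounded average power, and $e_k\to0$ means diminishing excitation. For $\kappa=2r$ and a fixed nominal input sequence, it also limits the energy of the resulting output perturbation, by (H2). Random switching that is independent of the noise and of the strategy's random numbers is covered by conditioning.}

Below, $c$ and $C$ are positive constants that may change from line to line and may depend on the plant, but not on $k,m,n,\theta$. For a polynomial $P$, $\|P\|$ is the largest modulus of its coefficients.

\section{Estimation Algorithm}

\textbf{The input.} Choose a deterministic nondecreasing sequence of amplitudes $A_k\in\{1,2,4,\dots\}$ and set
\[
\pi_k=\frac{e_k}{4h^2A_k^\kappa}.
\]
Draw in advance, all independently, \textit{marks} $\eta_k\in\{0,1\}$ with mean $\pi_k$ and \textit{shapes} $\sigma_k$ uniform on $[0,1]^h$. A mark $\eta_i=1$ \textit{blocks} the times $k$ with $0<k-i\le hA_i$. Put $I_k=1$ if $k\ge h$, $\eta_k=1$ and $k$ is not blocked, and $I_k=0$ otherwise. If $I_k=1$, apply the \textit{probe}
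\[
(u_{k-h+1},\dots,u_k)=A_k\sigma_k.
\]
Probes do not overlap. At all other times $u_k=u_k^{(c)}$.

\textbf{The estimate.} Both algorithms work in stages $m=1,2,\dots$ and use the residuals
\[
D_k(\theta)=y_{k+1}-\theta^\tau\varphi_k
\]
at probe times. Stage $m$ takes place at time $n_m=\min\{n:W_n\ge m\}$, where $W_n\to\infty$ is specified below. It examines the set $\Gamma_m$ of points of a cubic grid with $\|\theta\|\le M$, where $M=M_m\to\infty$, and accepts a subset $\mathscr S_m$. Until the next stage, the estimate is a maximal subset of $\mathscr S_m$ whose points are more than $\delta_m$ apart, where $\delta_m\to0$. Strong consistency follows once
\begin{align}
\text{the Hausdorff distance between $\mathscr S_m$ and $\Theta$ is $o(\delta_m)$ a.s.} \label{goal}
\end{align}
Finitely many initial stages may be defined arbitrarily.

\textbf{Algorithm I.} Take $A_k=1$, $W_n=\sum_{k<n}\pi_kw_k^2$ and grid mesh $1/m$. Let $K(\cdot)$ be the function of Lemma 5 below, which depends only on $h$ and $r$. Let $M$ be the largest integer with $K(M)\le m^{1/8}$, and let $\delta_m=M^{-1/2}$. Denote by $\mathscr P_M$ the set of real polynomials $P$ in $h$ variables, of degree at most $r$ and without constant term, such that $M^{-2}\le\|P\|\le M$. With $\ii=\sqrt{-1}$, put
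\[
\langle\psi,P\rangle=\int_{[0,1]^h}\psi(\sigma)\exp(\ii P(\sigma))\,d\sigma,\qquad
S_m(\theta,\psi)=\sum_{k<n_m}w_kI_k\psi(\sigma_k)\exp(\ii D_k(\theta)/M).
\]
Reject $\theta\in\Gamma_m$ if there are $z_1,\dots,z_M\in\mathbb C$ and $P_1,\dots,P_M\in\mathscr P_M$ such that
\begin{align}
\Big|S_m(\theta,\psi)-\sum_{t=1}^Mz_t\langle\psi,P_t\rangle\Big|\le m^{2/3} \label{reject}
\end{align}
for all monomials $\psi$ of degree at most $K(M)$. Otherwise accept it. The test looks for a part of the residuals that does not depend on the shape of the probe.

\textbf{Algorithm II.} The amplitudes $A_k$, tolerances $T_k\to\infty$ and radii $\delta_m$ are chosen in Section 4.2. Take $W_n=\sum_{k<n}\pi_kw_k$, grid mesh $A_{n_m}^{-r}$ and $M=\lceil\log m\rceil$. Let $\mathscr K_m=\{k:\sqrt m\le k<n_m,\ I_k=1\}$, and divide $[0,1]^h$ into $M^h$ equal cubic \textit{cells}. A \textit{vote} for $\theta$ in a cell is a time $k\in\mathscr K_m$ with $\sigma_k$ in that cell and $|D_k(\theta)|\le T_k$. Accept $\theta\in\Gamma_m$ if it has at least $M$ votes in every cell.

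\section{Convergence Analysis}

Throughout, (H1$_2$) and (H2)--(H4) hold. We use two known facts. The first follows from martingale convergence and Kronecker's lemma. The second is a special case of the Kabanov--Liptser--Shiryaev criterion \cite[Ch.~VII, \S6]{Sh}.

{\bf Lemma 1}~~{\it 1) Let $X_k$ be adapted to $\{\mathscr F_k\}$ and square integrable, with conditional variance at most $Cb_k$, where $b_k\ge0$ is deterministic and bounded. Then $\sum_{k<n}(X_k-E[X_k|\mathscr F_{k-1}])=o(\sum_{k<n}b_k)+O(1)$ a.s.

2) Let $\mathbb P,\mathbb P'$ be probability measures on $\bigvee_k\mathscr F_k$ that agree on $\mathscr F_0$. Let $\mathscr F_{k+1}$ be generated by $\mathscr F_k$ and a real random variable whose conditional densities $f_k$ under $\mathbb P$ and $f_k'$ under $\mathbb P'$ satisfy $f_k\le2f_k'$. If $\sum_k\int(\sqrt{f_k}-\sqrt{f_k'})^2<\infty$ $\mathbb P$-a.s., then $\mathbb P\ll\mathbb P'$.}

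Let $\mathscr G_k$ be generated by all the marks, the whole noise sequence, and $\sigma_i$, $i<k$. Thus $\sigma_k$ is independent of $\mathscr G_k$. For a word $\jj$ with last letter $j$, put
\[
P_{\jj,\theta}=(\theta^{(j)}-\theta)^\tau\Phi_\jj,\qquad\text{and let}\qquad R_k=1+\sum_{i=1}^{k+1}\rho^{k+1-i}|\xi_i|.
\]
By (H3),
\begin{align}
c\|\theta^{(j)}-\theta\|\le\|P_{\jj,\theta}\|\le C\|\theta^{(j)}-\theta\|. \label{norm}
\end{align}

{\bf Lemma 2}~~{\it If $I_k=1$, then $\|\varphi_k\|\le C(A_k^r+R_k)$ and
\begin{align}
D_k(\theta)=P_{\jj_k,\theta}(A_k\sigma_k)+\zeta_k(\theta),\qquad|\zeta_k(\theta)|\le C(1+\|\theta^{(\lambda_k)}-\theta\|)R_k, \label{dec}
\end{align}
where $\zeta_k(\theta)$ is $\mathscr G_k$-measurable.}

{\it Proof}~~System \eqref{sys} is linear in the outputs, the noise and the powers of the inputs. Hence $\varphi_k=\Phi_{\jj_k}(u_{k-h+1},\dots,u_k)+\varphi_k^0$, where $\varphi^0_k$ is the response to the noise and to $u_i$, $i\le k-h$. This response is $\mathscr G_k$-measurable, and by (H2)
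\begin{align}
\|\varphi_k^0\|\le CR_k+C\sum_{i\le k-h}\rho^{k-i}|u_i|^r. \label{state}
\end{align}
Nominal inputs contribute $O(1)$ to the sum. An earlier probe ending at $i$ has $A_i<k-i$, since $k$ is not blocked, so it contributes at most $C(k-i)^r\rho^{k-i}$. These bounds are summable, so $\|\varphi_k^0\|\le CR_k$. Take $\zeta_k(\theta)=\xi_{k+1}+(\theta^{(\lambda_k)}-\theta)^\tau\varphi_k^0$. \qed

The next lemma shows that the probes sample any fixed set of times fairly. It is proved in the Appendix.

{\bf Lemma 3}~~{\it 1) Let $b_k\in[0,1]$ be deterministic with $B_n=\sum_{k<n}b_k\pi_k\to\infty$. Then a.s., for all large $n$,
\[
B_n/3\le\sum_{k<n}b_kI_k\le2B_n,\qquad\sum_{k<n}b_kI_kR_k\le CB_n.
\]

2) If (H0$_w$) holds and $b_k\in[0,1]$ is nonincreasing, then $\sum_{k<n,\,\lambda_k=j}b_k\pi_k\ge c\sum_{k<n}b_k\pi_kw_k-C$.

3) If $\sum e_kA_k^\kappa/E_k^2<\infty$, then \eqref{budget} holds.}

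All our impossibility results use the following \textit{test plants}. Fix $J\ge3$, $\delta\in(0,\frac12]$ and a density $f$ compatible with the noise condition. Take System \eqref{test} with zero nominal control and i.i.d.\ noise of density $f$. Let $\vartheta_1=-\delta$ and $\vartheta_2=\delta$, fix distinct $\vartheta_3,\dots,\vartheta_{J-1}\in(-\delta,0)$, and let $\vartheta_J$ be either $0$ or $\delta/2$. For $u\in\mathbb R$ and $w\in(0,1]$, put
\[
f_j=f(\cdot-\vartheta_ju),\qquad f_0=\frac1{J-1}\sum_{1\le j<J}f_j,\qquad
H(w,u)=\int\Big(\sqrt{(1-\tfrac w2)f_0+\tfrac w2f_J}-\sqrt{f_0}\Big)^2.
\]

{\bf Lemma 4}~~{\it Consider an admissible strategy. Suppose that $H(w_k,u)\le CL_k(u^2+|u|^\kappa)$ for both values of $\vartheta_J$ and all inputs $u$ that the strategy can apply, where $L_k\ge0$ is nonincreasing and $\sum e_kL_k<\infty$. Then the strategy is not strongly consistent for some test plant satisfying (H0$_w$).}

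{\it Proof}~~Choose the $\lambda_k$ independently at random. Under $\mathbb P_0$ they are uniform on $\{1,\dots,J-1\}$. Under $\mathbb P_1$ and $\mathbb P_2$, which correspond to the two values of $\vartheta_J$, $\lambda_k$ equals $J$ with probability $w_k/2$ and is otherwise uniform on $\{1,\dots,J-1\}$. By Lemma 1, in each case almost every switching sequence gives a plant of $\mathscr C_w$, with $J-1$ or $J$ subsystems.

Regard these measures as laws of the outputs and of the strategy's random numbers, the latter generating $\mathscr F_0$. Given the past, $y_{k+1}-u_{k+1-q}$ has density $f_0$ under $\mathbb P_0$ and $(1-\frac{w_k}2)f_0+\frac{w_k}2f_J$ under the other two, with $u=u_k$. By \eqref{budget} and summation by parts, $\sum L_k(u_k^2+|u_k|^\kappa)<\infty$ $\mathbb P_0$-a.s. Lemma 1 gives $\mathbb P_0\ll\mathbb P_1$ and $\mathbb P_0\ll\mathbb P_2$.

If the strategy were strongly consistent for all test plants satisfying (H0$_w$), then by Fubini's theorem $\Theta_n$ would converge to one set $\mathbb P_1$-a.s.\ and to a different set $\mathbb P_2$-a.s. It would then converge to both $\mathbb P_0$-a.s., which is absurd. \qed

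\subsection{Case I---Inputs of Limited Amplitude}

The frequent subsystems contribute far more to $S_m$ than a rare one does. The following lemma, proved in the Appendix, removes their contributions exactly, whatever their size.

{\bf Lemma 5}~~{\it There is a nondecreasing function $K(M)\ge M$, depending only on $h$ and $r$, with the following property. For any $P_1,\dots,P_{2M}\in\mathscr P_M$ there is a complex polynomial $\psi$ with
\[
\langle\psi,0\rangle=1,\qquad\langle\psi,P_t\rangle=0\quad(t=1,\dots,2M),
\]
whose degree and sum of moduli of coefficients are both at most $K(M)$.}

{\bf Theorem 1}~~{\it Under any one of the noise conditions (H1$_\beta$), (H1$'_\alpha$), the class $\mathscr C_w$ is identifiable by an amplitude-limited strategy if and only if
\begin{align}
\sum_{k=0}^\infty e_kw_k^2=\infty. \label{crit1}
\end{align}
When \eqref{crit1} holds, Algorithm I is such a strategy.}

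{\it Proof}~~\textit{Sufficiency.} Algorithm I is amplitude-limited. It is admissible by Lemma 3, since $\sum e_k/E_k^2<\infty$. By \eqref{dec}, replacing the $k$th term of $S_m$ by its conditional expectation given $\mathscr G_k$ yields
\[
\bar S_m(\theta,\psi)=\sum_{k<n_m}w_kI_k\exp(\ii\zeta_k(\theta)/M)\,\langle\psi,P_{\jj_k,\theta}/M\rangle.
\]
For a monomial $\psi$, $S_m-\bar S_m$ is a sum of martingale differences bounded by $2w_kI_k$. By Lemma 3, $\sum_{k<n_m}w_k^2I_k\le2(m+1)$ for large $m$. Given the marks, Azuma's inequality then bounds the probability that $|S_m-\bar S_m|>m^{2/3}$ by $4\exp(-cm^{1/3})$. Stage $m$ involves polynomially many pairs $(\theta,\psi)$. Hence a.s., for all large $m$ and all these pairs,
\begin{align}
|S_m(\theta,\psi)-\bar S_m(\theta,\psi)|\le m^{2/3}. \label{azuma}
\end{align}

By \eqref{norm} there is a constant $C_1$ such that, for large $m$ and $\theta\in\Gamma_m$, we have $P_{\jj,\theta}/M\in\mathscr P_M$ whenever $\jj$ ends in $j$ and $\|\theta^{(j)}-\theta\|\ge C_1/M$. Also $J^h\le M$ for large $m$. If $\dist(\theta,\Theta)\ge C_1/M$, grouping the terms of $\bar S_m$ by words turns \eqref{azuma} into \eqref{reject}. So $\theta$ is rejected.

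Now let $\theta$ be a grid point nearest to $\theta^{(j)}$, and suppose that it is rejected. Let $\bar S_m^{j}$ be the part of $\bar S_m$ with $\lambda_k=j$. For large $m$, all words not ending in $j$ give elements of $\mathscr P_M$. By \eqref{reject} and \eqref{azuma}, there are therefore $z_t\in\mathbb C$ and $P_t\in\mathscr P_M$ such that
\[
\Big|\bar S_m^j(\theta,\psi)-\sum_{t=1}^{2M}z_t\langle\psi,P_t\rangle\Big|\le2m^{2/3}
\]
for all monomials of degree at most $K(M)$. By linearity, the polynomial $\psi$ of Lemma 5 satisfies
\begin{align}
|\bar S_m^j(\theta,\psi)|\le2K(M)m^{2/3}\le2m^{19/24}. \label{small}
\end{align}
Put $Z=\sum_{k<n_m,\,\lambda_k=j}w_kI_k$. Lemma 3 gives $Z\ge cm$ and $\sum_{k<n_m,\,\lambda_k=j}w_kI_kR_k\le CZ$. For each probe with $\lambda_k=j$, \eqref{norm} and \eqref{dec} give
\[
|\langle\psi,P_{\jj_k,\theta}/M\rangle-1|\le CK(M)/m,\qquad|\exp(\ii\zeta_k(\theta)/M)-1|\le CR_k/M.
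\]
Thus $\bar S_m^j(\theta,\psi)=Z(1+o(1))$, contradicting \eqref{small}. Hence $\theta$ is accepted for large $m$. The Hausdorff distance between $\mathscr S_m$ and $\Theta$ is $O(1/M)$, which proves \eqref{goal}.

\textit{Necessity.} Let $f$ be proportional to $(1-x^2)_+^2$, which satisfies every noise condition. The argument applies equally to a centered Gaussian density. Given the amplitude bound $U$, choose $\delta$ so that $f(2\delta U)\ge f(0)/2$, and let $|u|\le U$.

Since $f$ is even and unimodal, $f_J(x)\le\max(f_1(x),f_2(x))$ for $|x|\ge\delta|u|$. For the remaining $x$ we have $f_J(x)\le f(0)\le2f_1(x)$. Hence $f_J\le Cf_0$, and
\[
H(w,u)\le w^2\int_{f_0>0}\frac{(f_J-f_0)^2}{f_0}\le Cw^2\int(\sqrt{f_J}-\sqrt{f_0})^2\le Cw^2u^2.
\]
The last step uses convexity of the squared Hellinger distance and $\int((\sqrt f)')^2<\infty$. If \eqref{crit1} fails, Lemma 4 applies with $L_k=w_k^2$. \qed

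{\bf Remark 3}~~{\it Under Gaussian noise, a Gaussian white input does not escape this barrier. For Gaussian $f$ we have $H(w,u)\le w^2(J-1)\int f_J^2/f_1\le Cw^2\exp(C\delta^2u^2)$. For small $\delta$ this gives $EH(w_k,u_k)\le Cw_k^2$, so the proof of Lemma 4 applies whenever $\sum w_k^2<\infty$.}

\subsection{Case II---Inputs of Limited Cost}

A wrong parameter may fit a frequent subsystem along the zeros of a polynomial, and these zeros move with the amplitude. The next lemma, proved in the Appendix, supplies shapes that avoid them at all amplitudes at once.

{\bf Lemma 6}~~{\it For each $N$ there is $c=c(N,h,r)>0$ with the following property. For any real polynomials $P_1,\dots,P_N$ in $h$ variables, of degree at most $r$ and without constant term, there is a cube $Q\subset[0,1]^h$ of side $c$ such that}
\[
|P_t(A\sigma)|\ge cA\|P_t\|\qquad\text{for all }\sigma\in Q,\ t\le N,\ A\in\{1,2,4,\dots\}.
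\]

{\bf Lemma 7}~~{\it Assume (H0$_w$), $W_n\to\infty$ and $T_k\to\infty$. Then a.s., for all large $m$, Algorithm II accepts the grid points nearest to $\theta^{(1)},\dots,\theta^{(J)}$.}

{\it Proof}~~By Lemma 3, at least $cm$ probes before $n_m$ have $\lambda_k=j$, and the average of $R_k$ over them is at most some constant $C_0$. At least half of them have $R_k\le2C_0$. Hence at least $c'm$ times $k\in\mathscr K_m$ have $\lambda_k=j$ and $R_k\le2C_0$. At these times, Lemma 2 shows that a grid point $\theta$ nearest to $\theta^{(j)}$ satisfies
\[
|D_k(\theta)|\le|\xi_{k+1}|+\sqrt d\,A_{n_m}^{-r}\|\varphi_k\|\le C\le T_k.
\]
These times are determined by the marks and the noise. Given those, their shapes are independent and uniform. By Chernoff's bound, the probability that some cell receives fewer than $M$ of them is at most $M^h\exp(-cm/M^h)$ for large $m$. This is summable. \qed

For necessity we need a bound on the information that an input of any size can buy per unit cost. Its proof is also in the Appendix.

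{\bf Lemma 8}~~{\it The bound $H(w,u)\le Cw\,z^{-\kappa}(u^2+|u|^\kappa)$ holds for all $u\in\mathbb R$ and $w\in(0,1]$ in each of the following cases:

1) $f\propto\exp(-(1+x^2)^{\alpha/2})$ and $z=(1+\log(1/w))^{1/\alpha}$, where $0<\alpha<\infty$;

2) $f\propto(1-x^2)_+^2$ and $z=1$;

3) $f\propto(1+x^2)^{-(\beta'+1)/2}$ and $z=w^{-1/(\beta'+1)}$, where $\beta'+1\ge\kappa$.}

{\bf Theorem 2}~~{\it Under (H1$'_\alpha$), $0<\alpha\le\infty$, the class $\mathscr C_w$ is identifiable if and only if
\begin{align}
\sum_{k=0}^\infty\frac{e_kw_k}{(1+\log(1/w_k))^{\kappa/\alpha}}=\infty. \label{crit2}
\end{align}}

{\it Proof}~~Necessity follows from Lemma 4 and cases 1) and 2) of Lemma 8. For sufficiency, put
\[
\mu_k=\min(1/w_k,E_k),\quad z_k=(1+\log\mu_k)^{1/\alpha},\quad V_k=1+\sum_{i\le k}\frac{e_iw_i}{z_i^\kappa},\quad g_k=V_k^{1/(2\kappa)}.
\]
These sequences are nondecreasing, $V_k\le E_k$, and $V_k\to\infty$ by \eqref{crit2}. Run Algorithm II with $A_k$ the least power of two that is at least $g_kz_k$, and with
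\[
T_k=g_k^{1/2}z_k,\qquad\delta_m=g_{\lceil\sqrt m\rceil}^{-1/4}.
\]
Since $\pi_kw_k\ge c(V_k-V_{k-1})/V_k^{1/2}$, we have $W_n\to\infty$. Since $A_k^\kappa\le CE_k^{2/3}$, the strategy is admissible by Lemma 3.

We claim that a.s.
\begin{align}
R_k\le T_k\quad\text{at all but finitely many probes}. \label{quiet}
\end{align}
This is clear for $\alpha=\infty$. For finite $\alpha$, a union bound over the events $|\xi_{k+1-i}|>cx\rho^{-i/2}$, $i\ge0$, gives $\mathbb P(R_k>x)\le C\exp(-cx^\alpha)$, uniformly in $k$. For large $k$ we have $cg_k^{\alpha/2}\ge2$, and hence
\[
\mathbb P(\eta_k=1,\ R_k>T_k)\le C\pi_k\exp(-cg_k^{\alpha/2})\mu_k^{-2}
\le C(V_k-V_{k-1})\exp(-cV_k^{\alpha/(4\kappa)})+Ce_k/E_k^2.
\]
Here we used $\mu_k^{-2}\le w_k+E_k^{-2}$ and $\pi_kw_k\le V_k-V_{k-1}$. The right side is summable, which proves \eqref{quiet}.

Let $\theta\in\mathscr S_m$ and apply Lemma 6 to the $J^h$ polynomials $P_{\jj,\theta}$. For large $m$ the resulting cube contains a cell, and that cell contains a vote $k$. With $x=\|\theta^{(\lambda_k)}-\theta\|$, \eqref{norm}, \eqref{dec} and \eqref{quiet} give
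\[
cA_kx\le|P_{\jj_k,\theta}(A_k\sigma_k)|\le T_k+|\zeta_k(\theta)|\le C(1+x)T_k.
\]
As $T_k/A_k\le\delta_m^2$, we obtain $x=O(\delta_m^2)$, uniformly over $\mathscr S_m$. The grid mesh is also $O(\delta_m^2)$, because $n_m\ge m$. Together with Lemma 7, this proves \eqref{goal}. \qed

With heavier tails, probes large enough to give \eqref{quiet} are too expensive. We use instead the fact that a large noise value seldom cancels a random probe accurately.

{\bf Theorem 3}~~{\it Assume (H1$_\beta$), $\beta\ge2$.

1) If $\kappa>\beta+1$, then $\mathscr C_w$ is identifiable if and only if \eqref{crit1} holds.

2) Let $\kappa\le\beta+1$, $w_k=(k+1)^{-\omega}$ and $e_k=(k+1)^{-\epsilon}$, with $0\le\omega\le1$ and $\epsilon\ge0$. Then $\mathscr C_w$ is identifiable if
\begin{align}
\epsilon+\omega\Big(1+\frac\kappa{\beta+1}\Big)<1, \label{crit3}
\end{align}
and is not identifiable if the left side exceeds $1$.}

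{\it Proof}~~The impossibility statements follow from Lemma 4 and case 3) of Lemma 8. Take $\beta'=\kappa-1$ in 1), and $\beta'$ slightly larger than $\beta$ in 2). Sufficiency in 1) is Theorem 1.

Assume \eqref{crit3}, that is, $t_*=(1-\epsilon-\omega)/\kappa>\omega/(\beta+1)$. Choose $t\in(0,t_*)$ so close to $t_*$ that, with $\gamma=\kappa(t_*-t)$,
\[
2\nu:=(\beta+1)t-\omega-\gamma>0.
\]
Run Algorithm II with $A_k$ the least power of two that is at least $(k+1)^t$, with $T_k=\log(k+2)$, and with $\delta_m=M^{-1/2}$. Then $\pi_k\asymp k^{\gamma+\omega-1}$, $W_n\asymp n^\gamma$ and $e_kA_k^\kappa/E_k^2\asymp k^{-1-\gamma-\omega}$. So the strategy is admissible and Lemma 7 applies. Moreover, $|\Gamma_m|\le m^C$, the mesh is at most $m^{-c}$, and $T_k\asymp M$ on $\mathscr K_m$. It remains to show that eventually every $\theta\in\Gamma_m$ with $\dist(\theta,\Theta)\ge1/M$ is rejected.

Fix such a $\theta$. For each word $\jj$ choose a coordinate $l$ such that $\|v_l\partial_lP_{\jj,\theta}\|\ge\|P_{\jj,\theta}\|$. Apply Lemma 6 to these $J^h$ polynomials together with the $P_{\jj,\theta}$. For large $m$ we obtain a nonrandom cell $Q$ on which, for every word and every $k$,
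\begin{align}
|P_{\jj,\theta}(A_k\sigma)|\ge cA_k/M,\qquad\Big|\frac{\partial}{\partial\sigma_l}P_{\jj,\theta}(A_k\sigma)\Big|\ge cA_k/M. \label{steep}
\end{align}
Since $|\zeta_k(\theta)|\le CMR_k$, the first inequality shows that a vote $k$ in $Q$ requires $R_k\ge cA_k/M^2\ge A_k/T_k^3$. By the second, on each line through $Q$ in direction $l$, the shapes giving a vote form an interval of length at most $CM^2/A_k$. Thus, given $\mathscr G_k$, the probability that $k\in\mathscr K_m$ is a vote in $Q$ is at most $CM^2\chi_k$, where
\[
\chi_k=\eta_kA_k^{-1}\mathbf 1\{R_k\ge A_k/T_k^3\}.
\]
As $\sup_kER_k^\beta<\infty$, we have $E\chi_k\le C\pi_kA_k^{-1-\beta}T_k^{3\beta}\le Ck^{-1-2\nu}T_k^{3\beta}$. Hence $\sum k^\nu\chi_k<\infty$ a.s., and for large $m$
\[
\sum_{k\in\mathscr K_m}CM^2\chi_k\le m^{-\nu/3}.
\]
Now condition on the marks and the noise, which determine all $\chi_k$. By successive conditioning and a union bound over $M$-element subsets of $\mathscr K_m$, the probability of $M$ votes for $\theta$ in $Q$ is at most $m^{-\nu M/3}$. This remains summable in $m$ after multiplication by $|\Gamma_m|$. The Borel--Cantelli lemma gives \eqref{goal}. \qed

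\subsection{Case III---Subsystems That Merely Operate Infinitely Often}

Here $J$ is known, as in \cite{ZC}, but no profile $\{w_k\}$ is given.

{\bf Theorem 4}~~{\it Assume (H0), (H1$'_\infty$), (H2) and (H3). Let $\{u_k\}$ be i.i.d.\ Gaussian with any positive variance, independent of the noise. Let $\Theta_n=\{\theta_1,\dots,\theta_J\}$ minimize $\max_{k<n}\min_{l\le J}|D_k(\theta_l)|$. Then $\Theta_n$ is strongly consistent.

By contrast, with $e_k\equiv1$ and $J\ge3$, no admissible strategy is strongly consistent for all $J$-subsystem plants satisfying (H0) and (H2)--(H4) if it is amplitude-limited and the noise condition is (H1$'_\infty$), or if the noise condition is (H1$'_\alpha$) with $\alpha<\infty$.}

{\it Proof}~~The second part follows from the necessity proofs of Theorems 1 and 2 with $w_k=1/((k+1)(1+\log(k+1)))$.

The minimum defining $\Theta_n$ is attained, since it is the least of finitely many linear programs, and it is at most $s$. Fix $j$. Some word $\jj$ ending in $j$ occurs at an infinite set $\mathscr T$ of times more than $h$ apart. By \eqref{state},
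\[
\|\varphi_k^0\|\le Y_k:=C+C\sum_{i\le k-h}\rho^{k-i}|u_i|^r,
\]
and $\sup_kEY_k<\infty$. By Fatou's lemma, a.s.\ there is an integer $B$ with $Y_k\le B$ for infinitely many $k\in\mathscr T$. The block $(u_{k-h+1},\dots,u_k)$ is independent of the earlier inputs. By the conditional Borel--Cantelli lemma, a.s.\ every open box with rational vertices contains this block at some $k\in\mathscr T$ with $Y_k\le B$.

Divide $[0,1]^h$ into finitely many equal cells, so small that every cube given by Lemma 6 with $N=J$ contains one. Fix a power of two $A$. For large $n$, each cell $Q$ has a time $k<n$ in $\mathscr T$ with $Y_k\le B$ and input block in $AQ$. Apply Lemma 6 to $P_{\jj,\theta_1},\dots,P_{\jj,\theta_J}$, and take such a time $k$ for a cell in the resulting cube. Some $l$ has $|D_k(\theta_l)|\le s$, so
\[
cA\|\theta^{(j)}-\theta_l\|\le2s+B\|\theta^{(j)}-\theta_l\|.
\]
Since $A$ is arbitrary, $\dist(\theta^{(j)},\Theta_n)\to0$. This holds for $J$ distinct vectors, and $\Theta_n$ has at most $J$ elements. \qed

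\section{Example}

We illustrate the theorems analytically. Let $\kappa=2$, and suppose that a fault is guaranteed to occur on the order of $n^{1/3}$ times in $n$ steps. Thus $w_k=(k+1)^{-2/3}$.

\textbf{Case I}~~Since $\sum w_k^2<\infty$, no amplitude-limited strategy identifies all such plants, whatever the budget. By Remark 3, a Gaussian white input also fails under Gaussian noise.

\textbf{Case II}~~Let the noise be sub-Gaussian and take $e_k=(k+1)^{-1/3}$. The series \eqref{crit2} is comparable to $\sum1/(k\log k)$, so Algorithm II identifies every subsystem. Its probes have amplitude of order $(\log k)^{1/2}(\log\log k)^{1/4}$. Their total energy is $O(n^{2/3})$, so the average excitation power tends to zero. A budget of order $n^{2/3}/(\log n)^\delta$ is insufficient for every $\delta>0$.

If the noise has only $\beta$ moments and $e_k\equiv1$, Theorem 3 shows that the class is identifiable for $\beta>3$ and is not identifiable for $\beta<3$.

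\section{Concluding Remarks}

For stable, reachable systems with polynomial nonlinearities and hidden exogenous switching, the series tests \eqref{crit1} and \eqref{crit2} take the place of the requirement that each subsystem operate infinitely often. They describe the worst case over the class, and a particular plant may be easier.

Several questions remain. Theorem 3 does not decide the case of equality in \eqref{crit3}. Algorithms I and II scan grids and require the profile $\{w_k\}$; we claim neither computational efficiency nor optimal rates for them. Finally, our proofs use the independence of the switching from the probes, and we have not determined the thresholds for switching that reacts to the input.

\section{Appendix}

{\it Proof of Lemma 3}~~1) The upper bound on $\sum b_kI_k$ follows from $I_k\le\eta_k$ and Lemma 1. Let $U_k$ indicate that $k$ is not blocked. It depends only on earlier marks, so Lemma 1 gives
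\[
\sum_{k<n}b_kI_k=\sum_{k<n}b_k\pi_kU_k+o(B_n).
\]
Put $b_i'=\sum_{i<k\le i+hA_i}b_k\pi_k$. Since $\pi_k$ is nonincreasing, $b_i'\le hA_i\pi_i\le1$. Moreover,
\[
\sum_{k<n}b_k\pi_k(1-U_k)\le\sum_{i<n}\eta_ib_i'.
\]
If $0<k-i\le hA_i$, then $\pi_i\le1/(4(k-i)^2)$, because $\kappa\ge2$. As $\sum_{t\ge1}1/(4t^2)<\frac12$, exchanging the order of summation gives
\[
\sum_{i<n}\pi_ib_i'\le\frac12\sum_{k<n+hA_{n-1}}b_k\pi_k\le\frac{B_n+1}2.
\]
By Lemma 1, $\sum_{i<n}\eta_ib_i'\le B_n/2+o(B_n)$, which proves the lower bound.

Next, put $b_i''=\sum_{k\ge i-1}b_kI_k\rho^{k+1-i}$. This sequence is bounded, and $\sum_{i=1}^nb_i''\le C(1+\sum_{k<n}b_kI_k)$. We have
\[
\sum_{k<n}b_kI_kR_k\le\sum_{k<n}b_kI_k+\sum_{i=1}^nb_i''|\xi_i|.
\]
Given the marks, the $b_i''$ are deterministic. By (H1$_2$) and Lemma 1, the last sum is at most $CB_n$ for large $n$.

2) For some $c>0$, the partial sums of $\mathbf 1\{\lambda_k=j\}-cw_k$ are bounded below. Sum by parts against the nonincreasing sequence $b_k\pi_k$.

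3) By (H4), a probe ending at $k$ costs at most $CA_k^\kappa$. The independent variables $\eta_kA_k^\kappa$ have mean at most $e_k$ and variance at most $e_kA_k^\kappa$. Kolmogorov's criterion gives $\sum_{k\le n+h}\eta_kA_k^\kappa=O(E_{n+h})=O(E_n)$ a.s. \qed

\medskip
{\it Proof of Lemma 5}~~For each $t$ choose a coordinate $l_t$ with $\|\partial_{l_t}P_t\|\ge M^{-2}$. Define differential operators by $\mathscr L_0=\mathrm{id}$ and
\[
\mathscr L_t=\big(\partial_{l_t}-\ii(\partial_{l_t}P_t)\big)^{r^{t-1}}\mathscr L_{t-1},\qquad\mathscr L=\mathscr L_{2M}.
\]
When applied to a polynomial times $\exp(\ii P_t)$, each first-order factor raises the degree of the polynomial by at most $r-1$. Hence $\mathscr L_{t-1}\exp(\ii P_t)=G\exp(\ii P_t)$ with $\deg G\le r^{t-1}-1$. The next $r^{t-1}$ factors act on this product by differentiating $G$. Therefore $\mathscr L\exp(\ii P_t)=0$ for every $t$.

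On the other hand, each factor maps nonzero polynomials to nonzero polynomials. Indeed, multiplication by $\partial_{l_t}P_t\ne0$ does not lower the degree, whereas differentiation does. Thus $G_0=\mathscr L1\ne0$.

Let $N$ be the order of $\mathscr L$ and let $\mathscr L'$ be its formal transpose. Put
\[
B(\sigma)=\prod_{l=1}^h(\sigma_l(1-\sigma_l))^N,\qquad\psi=\frac{\mathscr L'(B\overline{G_0})}{\int B|G_0|^2},
\]
with integrals over $[0,1]^h$. Integration by parts produces no boundary terms, so $\int\psi F=\int B\overline{G_0}\,\mathscr LF/\int B|G_0|^2$ for smooth $F$. This gives the required identities.

The degree of $\psi$ is bounded in terms of $M,h,r$. For each of the finitely many choices of $(l_t)$, the tuples with $\|P_t\|\le M$ and $\|\partial_{l_t}P_t\|\ge M^{-2}$ form a compact set. On it the coefficients of $\psi$ are continuous, and hence bounded. \qed

\medskip
{\it Proof of Lemma 6}~~We first note the following fact. Given a cube $Q_0\subset[0,1]^h$ and $N'$ polynomials $G$ of degree at most $r$, there is a subcube of side $c'$ on which $|G|\ge c'\|G\|$ for all of them, where $c'>0$ depends only on $N',h,r$ and the side of $Q_0$. To see this, discard the zero polynomials and normalize the rest. The quantity $\max_{\sigma\in Q_0}\min_G|G(\sigma)|$ is positive and continuous in the polynomials and in the position of $Q_0$. It is therefore bounded below by compactness, and the normalized polynomials are uniformly Lipschitz.

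Write $P_t=\sum_{l=1}^rP_{t,l}$ with $P_{t,l}$ homogeneous of degree $l$. The fact gives a cube $Q_0$ on which $|P_{t,l}|\ge c_0\|P_{t,l}\|$ for all $t,l$. Call $A$ \textit{regular} for $t$ if one of the numbers $A^l\|P_{t,l}\|$ is at least $\Lambda$ times each of the others. If $\Lambda$ is large enough in terms of $c_0,h,r$, then for regular $A$ and $\sigma\in Q_0$,
\[
|P_t(A\sigma)|\ge\frac{c_0}2\max_lA^l\|P_{t,l}\|\ge\frac{c_0}2A\|P_t\|.
\]
For two nonzero homogeneous parts, the ratio of the corresponding numbers lies in $[1/\Lambda,\Lambda]$ for at most $2\log_2\Lambda+1$ powers of two. So at most $Nr^2(2\log_2\Lambda+1)$ pairs $(t,A)$ are not regular. Apply the fact inside $Q_0$ to the polynomials $P_t(A\,\cdot)$ of these pairs, whose norms are at least $A\|P_t\|$. \qed

\medskip
{\it Proof of Lemma 8}~~Let $F=\sqrt f$. In each case $F$ is absolutely continuous and
\[
\sup_x(1+|x|)^\kappa f(x)<\infty,\qquad\int(1+|x|)^\kappa F'(x)^2\,dx<\infty.
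\]
Multiply $z$ by $2^{-1/\alpha-1/2}$ in case 1) and by $\frac12$ in case 2); this changes only the constant in the assertion. Then
\begin{align}
(1+|x|)^\kappa f(x)\ge cwz^\kappa\qquad\text{for }|x|\le z. \label{floor}
\end{align}
In case 1) this holds because $f(z)\ge c\sqrt w$. In case 2) it is clear. In case 3) the left side is at least $c(2z)^{\kappa-\beta'-1}$.

Put $t=w/2$ and $F_v=F(\cdot-v)$. By joint convexity of the squared Hellinger distance, it suffices to bound, for $|v|\le|u|$, the integral of
\[
\Big(\sqrt{(1-t)F^2+tF_v^2}-F\Big)^2\le2t^2(F_v-F)^2\,\frac{F^2+F_v^2}{F^2+tF_v^2}
\]
over the set where $F+F_v>0$.

For $|x|\le z$, \eqref{floor} and $(1+|x|)^\kappa F_v(x)^2\le C(1+|v|)^\kappa$ bound the last fraction by $C(1+|v|)^\kappa/(wz^\kappa)$. Since $\int(F_v-F)^2\le C\min(1,v^2)$, this region contributes at most $Cwz^{-\kappa}(v^2+|v|^\kappa)$.

For $|x|>z$ the fraction is at most $1/t$, so the contribution is at most $w\int_{|x|>z}(F_v-F)^2$. If $|v|\le z/2$, this integral is at most $v^2\int_{|x|>z/2}(F')^2\le Cv^2z^{-\kappa}$. Otherwise it is at most $2\le2(2|v|/z)^\kappa$. \qed

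\end{document}
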